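# The least value of the Rényi entropy test statistic in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy tests for the Student and Pearson type II distributions estimate a non-negative entropy deficit, but the test statistic itself can be negative. We study its least value over all bivariate samples of size $N$ whose covariance matrix has bounded condition number. This value tends to an explicit limit, and we find the order of the second term. It is $N^{-1/2}$ for the Pearson type II and Gaussian tests, and for the Student test with $\nu>4$ degrees of freedom. It is $N^{-1/2}\log N$ for $\nu=4$. For $2<\nu<4$ it is $N^{2/\nu-1}$, with opposite signs for small and large condition numbers. The lower bounds rest on a linear stability estimate for nearest neighbour discs. The upper bounds use conformal images of the hexagonal lattice, joined along a dyadic hierarchy of grain boundaries.

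## 1. Introduction

The Rényi entropy of a density $f$ on $\mathbb R^m$ is
$$H_q(f)=\frac1{1-q}\log\int f^q(x)\,dx .$$
Here and below, expressions at $q=1$ are defined by continuity. For a given covariance matrix, $H_q$ is largest at a Student, Gaussian or Pearson type II density. Cadirci, Evans, Leonenko and Seleznjev [1] turn this into a goodness-of-fit test. Their statistic $W$ is the maximum entropy at the sample covariance, minus a nearest neighbour estimate of the entropy.

The estimate does not obey the maximum entropy principle, so $W$ may be negative. We ask what replaces that principle: **how negative can $W$ be on a sample of size $N$, and what do the extremal samples look like?** We answer this in the plane, up to the constant in the second term.

For random samples, nearest neighbour entropy estimators have been studied in [2], [3], [4] and [5], among others. They are maximized numerically in [6] to produce space-filling designs. The closest theoretical work is that of Hardin, Saff and Vlasiuk [7], who find the leading term of minimal nearest neighbour energies in an external field, up to an unspecified constant. In the plane and for one neighbour, that constant can be read off from a density theorem of L. Fejes Tóth [8]; see also [9]. Our leading term is therefore to be expected. Our contribution is the second term, for which we know of no earlier estimate.

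The difficulty is that an extremal sample must be hexagonal on small scales, while its density varies on large scales. Our construction draws on three ideas from physics: conformal crystals [10], the Read–Shockley energy $\theta\log(1/\theta)$ of a grain boundary of small angle $\theta$ [11], and the relief of curvature by grain boundaries [12]. The cells in our lower bound adapt the classical arguments of Blichfeldt, Fejes Tóth and Rogers for equal balls [13].

Section 2 puts the maximum entropy principle in pointwise form, and Section 3 states the results. The lower bounds are proved in Section 4 and the upper bounds in Section 5.

## 2. Maximum entropy principles

From now on $m=2$ and $q>1/2$. For a positive definite matrix $C$, write $|x|_C=(x'C^{-1}x)^{1/2}$. Among densities with mean zero and covariance $C$, the entropy $H_q$ is maximized by
$$
f(x)\propto
\begin{cases}
(\nu-2+|x|_C^2)^{-(\nu+2)/2}, & q<1,\quad \nu=2q/(1-q),\\
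\exp(-|x|_C^2/2), & q=1,\\
(2\gamma+4-|x|_C^2)_+^{\gamma}, & q>1,\quad \gamma=1/(q-1);
\end{cases}
$$
see [14]. We use the relation $\nu=2/(1-q)-m$ as corrected in the revised version of [1]. The maximum $H_q^{\max}(C)$ equals $\frac12\log\det C$ plus a constant depending on $q$.

Let $\det C=1$, and let $f$ be this density. Define
$$\ell(u)=\frac{u^{1-q}-1}{1-q},\qquad \psi(v)=1+\ell(v),\qquad \omega(v)=1-\frac{\psi(v)}v,\qquad \omega(\infty)=1 .$$
By concavity, $\psi(v)\le v$. Hence $\omega\ge0$, and $\omega$ is bounded away from zero outside any neighbourhood of $1$.

On $\{f>0\}$ the function $\phi=\ell(1/f)-f^{q-1}$ equals $c_0+c_1|x|_C^2$, where $c_0$ and $c_1>0$ depend only on $q$. We extend $\phi$ to the plane by this formula. Direct substitution gives
$$\ell(u)-\phi(x)=f^{q-1}(x)\,\psi\big(uf(x)\big)\qquad\text{if } f(x)>0. \tag{1}$$
If $f(x)=0$, then $\phi(x)\ge1/(q-1)>\ell(u)$. Therefore
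$$\ell(u)-\phi(x)\le uf^q(x)\qquad\text{for all } u\ge0,\ x\in\mathbb R^2. \tag{2}$$

## 3. Extreme values of the test statistic

Fix a positive integer $k>q-1$. A *sample* is any list $x_1,\dots,x_N$ of points of $\mathbb R^2$. Let $\hat C_N$ be its sample covariance matrix, and let $\rho_i$ be the $k$th smallest of the distances $|x_i-x_j|$, $j\ne i$. The estimator and the statistic of [1] are
$$\hat H=\frac1{1-q}\log\frac1N\sum_{i=1}^N\big[(N-1)C_k\pi\rho_i^2\big]^{1-q},\qquad W=H_q^{\max}(\hat C_N)-\hat H,$$
where $C_k=[\Gamma(k)/\Gamma(k+1-q)]^{1/(1-q)}$.

Nearly collinear samples make $W$ arbitrarily negative. For $\chi>1$, we therefore let $W_N^{\min}(\chi)$ be the infimum of $W$ over samples for which $\hat C_N$ has condition number at most $\chi$. Put
$$\kappa=\log\frac{2\pi kC_k}{\sqrt3}.$$
We write $a_N\asymp b_N$ if $a_N/b_N$ lies between two positive constants for all large $N$.

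**Theorem 1.** Let $\chi>1$.

1. If $q>2/3$, that is, in the Pearson type II case, the Gaussian case, or the Student case with $\nu>4$, then
$$W_N^{\min}(\chi)+\kappa\asymp N^{-1/2}.$$
2. If $\nu=4$, then
$$W_N^{\min}(\chi)+\kappa\asymp N^{-1/2}\log N .$$
3. If $2<\nu<4$, then $W_N^{\min}(\chi)+\kappa=O(N^{2/\nu-1})$. Moreover, there are $1<\chi_0<\chi_1<\infty$ such that
$$W_N^{\min}(\chi)+\kappa\asymp\begin{cases}\ \ N^{2/\nu-1}&\text{if }\chi\le\chi_0,\\-N^{2/\nu-1}&\text{if }\chi\ge\chi_1.\end{cases}$$

**Remark 2.** The sample form of the maximum entropy principle is thus
$$\hat H<H_q^{\max}(\hat C_N)+\kappa,$$
and $\kappa$ cannot be reduced. This inequality holds for every $\chi$ and all $N\ge N_0(\chi)$ if and only if $q\ge2/3$. For $k=q=1$ we have $\kappa\approx1.866$.

**Remark 3.** We do not identify the constants in Theorem 1, or the sign in statement 3 for intermediate $\chi$. The construction uses complex analysis and is confined to the plane.

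**Corollary 4.** Let $k=1$ and $q>2/3$, and fix $b,\eta>0$ and $\chi>1$. Consider samples with condition number at most $\chi$ and $W\le-\kappa+bN^{-1/2}$. Translate and dilate each so that its mean is zero and $C=N^{-1}\sum x_ix_i'$ has determinant one. Then all but $O(\sqrt N)$ of the points with $f(x_i)\ge\eta$ have the following properties:

- $\big|\frac{\sqrt3}2N\rho_i^2f(x_i)-1\big|\le\eta$;
- each vertex of some regular hexagon with centre $x_i$ and circumradius $\rho_i$ lies within $\eta\rho_i$ of a sample point.

We begin the proof of Theorem 1 with a reduction. Put
$$n=\frac Nk,\qquad u_i=\frac{\sqrt3}2n\rho_i^2,\qquad S=\frac{N-1}N\hat C_N,$$
and define $\tilde H$ by $\ell(e^{\tilde H})=N^{-1}\sum\ell(u_i)$. Then
$$W+\kappa=H_q^{\max}(S)-\tilde H-2\log(1-1/N). \tag{3}$$

Let $f_1$ be the maximum entropy density with the mean of the sample and covariance $S$. Take $u=1/f_1(x)$ in (2) and integrate against $f_1$. Since $\phi$ is quadratic, we obtain, for any $C$ of determinant one,
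$$\ell\big(e^{H_q^{\max}(S)}\big)-\ell\big(e^{\tilde H}\big)\le\Delta:=\int f^q-\frac1N\sum_i\big[\ell(u_i)-\phi(x_i)\big]. \tag{4}$$
Equality holds if the sample has mean zero and $S=C$.

The function $t\mapsto\ell(e^t)$ has a positive continuous derivative, and $W$ is invariant under translations and dilations. It therefore suffices to prove the asserted bounds for $\Delta$ in place of $W+\kappa$. For the lower bounds we may assume that the mean is zero and $S=C$. For the upper bounds we need only construct samples with $S\to C$, where $C$ has condition number less than $\chi$.

**Definition 5.** An *arrangement*, or Minkowski arrangement [8], is a finite family of discs $B(x_i,r_i)$ with $r_i>0$ and $|x_i-x_j|\ge\max(r_i,r_j)$ for $i\ne j$. We write $a_i=\frac{\sqrt3}2r_i^2$ and
$$D=n\int f^q-\sum_i\big[\ell(na_i)-\phi(x_i)\big].$$

## 4. Lower bounds

In this section, positive constants $c,c'$ may depend on $q$, $k$ and $\chi$, and may change from line to line.

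Discard the sample points with $\ell(u_i)\le\phi(x_i)$, which include those with $\rho_i=0$. Give each remaining point the radius $r_i=\rho_i$, and colour these points in order of increasing radius. At most $k-1$ other points are closer than $\rho_i$ to $x_i$. Hence $k$ colours suffice to make every colour class an arrangement.

It follows that $N\Delta$ is at least the sum of the $k$ values of $D$. By Chebyshev's inequality, half the sample lies in a disc of fixed radius about the origin. So it remains to bound $D$ from below for arrangements that satisfy
$$\ell(u_i)>\phi(x_i),\qquad r_i\le|x_i|+c,\qquad\text{where } u_i=na_i. \tag{5}$$

### 4.1 Cells

Put $p_i(z)=|z-x_i|^2-r_i^2/2$ and
$$K_i=\{z:\ |z-x_i|\le r_i/\sqrt3,\ \ p_i(z)\le p_j(z)\text{ for all }j\}.$$
These cells have disjoint interiors. Define $\varepsilon_i$ by $|K_i|=(1+\varepsilon_i)a_i$.

**Lemma 6.**

(a) $K_i\supset B(x_i,r_i/2)$ and $0\le\varepsilon_i\le0.21$.

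(b) $\big|\int_{K_i}(z-x_i)\,dz\big|\le\varepsilon_ia_ir_i/\sqrt3$.

(c) If $\varepsilon_i$ is below an absolute constant, there is a regular hexagon with centre $x_i$ and circumradius $r_i$, each vertex of which is within $c\sqrt{\varepsilon_i}\,r_i$ of a centre $x_j$ with
$$1-c\varepsilon_i\le r_j/r_i\le1+c\sqrt{\varepsilon_i}.$$

*Proof.* Let $d=|x_i-x_j|$. The line $p_i=p_j$ lies at distance $h=(2d^2+r_i^2-r_j^2)/(4d)$ from $x_i$, in the direction of $x_j$. We have
$$4d\,(h-r_i/2)=(d-r_i)^2+(d^2-r_j^2). \tag{6}$$
Both terms are non-negative, so $h\ge r_i/2$.

Suppose that $p_1(z)=p_2(z)=p_3(z)=p$ for three discs with $r_1\le r_2\le r_3$. Then
$$9p+\tfrac32(r_1^2+r_2^2+r_3^2)=3\sum_l|z-x_l|^2\ge\sum_{l<l'}|x_l-x_{l'}|^2\ge r_2^2+2r_3^2 .$$
Thus $p\ge-r_1^2/6$, and so $|z-x_l|^2\ge r_l^2/3$ for each $l$.

Consequently no two of the lines $p_i=p_j$ meet inside the disc of radius $R=r_i/\sqrt3$ about $x_i$. The cell $K_i$ is this disc with some non-overlapping circular segments removed. Let these have half-angles $\theta_l\le\pi/6$ and unit directions $e_l$, and put $\theta_*=\pi-\sum\theta_l$.

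The $l$th segment has area $R^2\theta_l\tau(\theta_l)$, where $\tau(\theta)=\int_0^12\sin^2(\theta s)\,ds$. Also $a_i=\pi R^2(1-\tau(\pi/6))$. Concavity of the sine gives $\tau'(\theta)\ge\frac23(\sin^2\theta)'$ on $[0,\pi/6]$. Hence
$$|K_i|-a_i\ge\tfrac23R^2\Theta,\qquad \Theta=\tfrac14\theta_*+\sum_l\theta_l\big(\tfrac14-\sin^2\theta_l\big)\ge0 .$$
Together with $|K_i|\le\pi R^2$, this proves (a).

The $l$th segment has first moment $\frac23R^3\sin^3\theta_l\,e_l$ about $x_i$. Integrating the unit normal around the circle gives $|\sum\sin\theta_l\,e_l|\le\theta_*$. Therefore $|\sum\sin^3\theta_l\,e_l|\le\Theta$, which proves (b).

Finally, $\Theta\le c\varepsilon_i$. So each $\theta_l\ge\pi/12$ equals $\pi/6-O(\varepsilon_i)$, while $\theta_*$ and the remaining half-angles sum to $O(\varepsilon_i)$. For small $\varepsilon_i$ there are thus exactly six large segments, with consecutive directions $\pi/3+O(\varepsilon_i)$ apart. Each has $h-r_i/2\le c\varepsilon_ir_i$. By (6), $r_i\le d\le r_i(1+c\sqrt{\varepsilon_i})$ and $0\le d^2-r_j^2\le c\varepsilon_ir_i^2$. This proves (c). ∎

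### 4.2 Localization

Put $v(z)=n|K_i|f(z)$ on $K_i$, and $v(z)=\infty$ outside the cells. We take $f^q\omega(v)$ to be zero where $f=0$. Write
$$D=\sum_iD_i+n\int_{\mathbb R^2\setminus\bigcup K_i}f^q,\qquad D_i=n\int_{K_i}f^q-\ell(u_i)+\phi(x_i).$$
Average (1), or (2) where $f=0$, over $K_i$ with $u=n|K_i|$. If $\bar\phi_i$ is the mean of $\phi$ on $K_i$, this gives
$$D_i\ge n\int_{K_i}f^q\omega(v)+u_i^{1-q}\ell(1+\varepsilon_i)-\big[\bar\phi_i-\phi(x_i)\big].$$
By Lemma 6, $\ell(1+\varepsilon_i)\ge2c_2\varepsilon_i$ for a constant $c_2>0$, and $\bar\phi_i-\phi(x_i)\le c(\varepsilon_i|x_i|r_i+r_i^2)$. Thus
$$D_i\ge n\int_{K_i}f^q\omega(v)+c_2\varepsilon_iu_i^{1-q}-E_i,\qquad E_i=cr_i^2+\varepsilon_i\big(c|x_i|r_i-c_2u_i^{1-q}\big)_+ . \tag{7}$$
Define a non-negative measure by
$$\mathcal E(U)=n\int_Uf^q\omega(v)+c_2\sum_{x_i\in U}\varepsilon_iu_i^{1-q}.$$
Summing (7) gives
$$D\ge\mathcal E(\mathbb R^2)-\sum_iE_i. \tag{8}$$

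The discs $B(x_i,r_i/2)$ do not overlap, so (5) implies $\sum_{|x_i|\le T}r_i^2\le cT^2$ for $T\ge1$. We use this to bound the errors $E_i$.

*Student case.* By (1) and (5), $u_i^{1-q}>qf^{q-1}(x_i)\ge c(1+|x_i|^2)$. Hence $E_i\le cr_i^2$. Since also $u_i\le cn(1+|x_i|^2)$, we have $|x_i|\le cn^{1/\nu}$. Therefore
$$\sum_{|x_i|\le T}E_i\le cT^2\quad(T\ge1),\qquad\sum_iE_i\le cn^{2/\nu}. \tag{9}$$

*Gaussian case.* Here (5) gives $|x_i|^2\le c\log n$, and $E_i\le c(1+|x_i|^2)r_i^2$. So $\sum E_i\le c\log^2n$.

*Pearson case.* The points $x_i$ lie in the bounded support of $f$. The positive part in $E_i$ vanishes unless $r_i\ge cn^{-1/(\gamma+2)}$. So $E_i\le cn^{1/(\gamma+2)}r_i^2$ and $\sum E_i\le cn^{1/(\gamma+2)}$.

In particular, $\sum E_i=o(\sqrt n)$ whenever $q>2/3$.

### 4.3 The cost of a varying density

For a square $Q$ with side $s$ and centre $z_Q$, write
$$L_Q=s\sqrt{nf(z_Q)},\qquad g_Q=f^{q-1}(z_Q).$$

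**Lemma 7.** Suppose that on $Q$ we have $f>0$, $s|\nabla\log f|\le B$ and $s\,\partial_e\log f\ge1/B$, where $e$ is a unit vector parallel to a side of $Q$. There are $c,L_1>0$, depending only on $B$ and $q$, such that $\mathcal E(Q)\ge cg_QL_Q$ whenever $L_Q\ge L_1$.

*Proof.* Write $L=L_Q$, and take coordinates with $Q=[0,s]^2$ and $e=(1,0)$. Call $i$ *regular* if $x_i\in Q$ and $v_i:=na_if(x_i)\in[\frac12,2]$. For such $i$, the radius $r_i$ is comparable to $s/L$, and $u_i^{1-q}$ is comparable to $g_Q$. Choose $M\ge10$ so that every regular radius is at most $Ms/(10L)$.

Divide $Q$ into $\lfloor L/M\rfloor$ equal horizontal strips. It suffices to show that each has $\mathcal E$-measure at least $cg_Q$. Suppose that a strip $U$ has $\mathcal E(U)\le\eta g_Q$. Below, $o(1)$ refers to $\eta\to0$ and $L\to\infty$.

If $i$ is regular and $K_i\subset U$, then $\varepsilon_i\le c\eta$ and $v=v_i(1+o(1))$ on $K_i$. As $n\int_{K_i}f^q\ge cg_Q$, it follows that $v_i=1+o(1)$.

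Consider the disc of radius $s/L$ centred on the midline of $U$ at abscissa $s/4$. The integral of $nf^q$ over it is at least $cg_Q$, so it contains a point where $v=1+o(1)$. By Lemma 6(a), that point lies in the cell of a regular disc.

Start a chain at this disc. From $x_i$, use Lemma 6(c) to move to a neighbour $x_j$ whose direction is within $35^\circ$ of the diagonal pointing to the right and towards the midline. The new disc is regular, because $v_j=v_i(1+o(1))$. Its centre is within $Ms/(5L)$ of the midline, so $K_j\subset U$, and hence $v_j=1+o(1)$ uniformly along the chain. Each step increases the abscissa by at least $cs/L$. Stop when the abscissa exceeds $3s/4$.

Along the chain, $\log r_i$ decreases by at most $c\sum\varepsilon_i\le c'\eta$, while $\log f$ increases by at least $1/(2B)-o(1)$. This contradicts $v_i=1+o(1)$ at both ends. ∎

If $q>2/3$, apply Lemma 7 to a small square of fixed size in $\{f>0\}$, away from the origin. Then (8) gives $D\ge c\sqrt n$. This is the lower bound in statement 1.

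In the Student case, each annulus $\{t\le|z|<2t\}$ with $t\ge1$ contains a square of side comparable to $t$ that satisfies the derivative conditions of Lemma 7, with $B$ independent of $t$. Hence
$$\mathcal E\{t\le|z|<2t\}\ge c\sqrt n\,t^{2-\nu/2}\qquad\text{for }1\le t\le c'n^{1/\nu}. \tag{10}$$
For $\nu=4$, we sum over dyadic $t$ and use (8) and (9) to get $D\ge c\sqrt n\log n$. This is the lower bound in statement 2. For $2<\nu<4$, (8) and (9) give $D\ge-cn^{2/\nu}$ for every $\chi$.

### 4.4 Heavy tails and small condition numbers

Let $2<\nu<4$. We claim that $D_i\ge0$ whenever $|x_i|$ is large and $\chi$ is close to $1$. By (2), it suffices to prove that
$$\int_{K_i}f^q\ge a_if^q(x_i). \tag{11}$$

Identify $\mathbb R^2$ with $\mathbb C$ and put $z=x_i(1+\zeta)$. In the variable $\zeta$, let $K$ be the cell and $r=r_i/|x_i|\le1.01$ the radius. Write $|K|=(\frac{\sqrt3}2+t)r^2$, so that $0\le t\le0.182$, and put $y=\nu r\le4.04$.

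We first treat $h_0(\zeta)=|1+\zeta|^{-\nu}$. The power series of $(1+\zeta)^{-\nu/2}$ shows that the mean of $h_0$ on $B(0,r/2)$ is at least $1+y^2/32$. The rest of $K$ has area at most $(0.081+t)r^2$. There we use the convexity bound
$$h_0\ge1-\nu\operatorname{Re}\zeta-\tfrac\nu2|\zeta|^2\ge1-\nu\operatorname{Re}\zeta-y^2/12 .$$
By Lemma 6(b), and by comparison with half of the annulus $r/2\le|\zeta|\le r/\sqrt3$,
$$\Big|\int_K\zeta\Big|\le r^3\min(0.6t,\,0.045).$$
Combining these bounds gives
$$r^{-2}\int_Kh_0-\frac{\sqrt3}2\ \ge\ t\Big(1-\frac{y^2}{12}\Big)+0.0177y^2-y\min(0.6t,\,0.045).$$
The right side is piecewise linear in $t$. At $t=0$, $0.075$ and $0.182$ it is at least
$$0.0177y^2,\qquad0.075-0.045y+0.011y^2,\qquad0.182-0.045y,$$
respectively. The last two are positive on $[0,4.04]$. The right side is therefore at least $c(t+r^2)$.

As $\chi\to1$ and $|x_i|\to\infty$, the function $h(\zeta)=f^q(x_i(1+\zeta))/f^q(x_i)$ tends to $h_0$ in $C^2(\{|\zeta|\le0.6\})$. Since $h(0)=h_0(0)$, Taylor's formula gives
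$$\Big|\int_K(h-h_0)\Big|\le o(1)\Big(\Big|\int_K\zeta\Big|+r^4\Big)\le o(1)\,r^2(t+r^2).$$
This proves (11).

Now take $T=\theta n^{1/\nu}$ with $\theta$ small and fixed. Use $D_i\ge0$ for $|x_i|>T$, and (7) for the other discs. By (5), every cell meeting $B(0,T/3)$ has $|x_i|\le T$. Hence (9) and (10) give
$$D\ge\mathcal E\big(B(0,T/3)\big)-cT^2\ge(c'\theta^{-\nu/2}-c)T^2 .$$
For small $\theta$ this is a positive multiple of $n^{2/\nu}$. All the lower bounds in Theorem 1 are now proved.

*Proof of Corollary 4.* By (3) and (4), $N\Delta\le c\sqrt N$. Also, $N\Delta$ equals $D$ plus the sum of $|\ell(u_i)-\phi(x_i)|$ over the discarded points. By (8), both this sum and $\mathcal E(\mathbb R^2)$ are $O(\sqrt N)$.

Consider a point with $f(x_i)\ge\eta$. Put $v_i=u_if(x_i)$, and let $v_*$ be the zero of $\psi$. If $v_i\le v_*/2$, the point contributes at least $c$ to the discarded sum. If $v_*/2<v_i\le v_*$, the point is discarded, and $B(x_i,0.4\rho_i)$ meets no cell and has $\mathcal E$-measure at least $c$.

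If $v_i>v_*$, then $K_i\supset B(x_i,c/\sqrt N)$. For any fixed $\eta'>0$ we then have $\mathcal E(K_i)\ge c$, unless $\varepsilon_i\le\eta'$ and $|v_i-1|\le\eta$. These discs and cells do not overlap, so there are $O(\sqrt N)$ exceptional points. Lemma 6(c), with $\eta'$ small, applies to the others. ∎

## 5. Construction of extremal samples

### 5.1 Filling a square

The next lemma shows that a variable density can be followed at a cost of the same order as the boundary of the square, with no logarithmic loss.

**Lemma 8.** Let $Q$ be a square of side $s$. Let $\lambda>0$ be a $C^2$ function on the concentric square $2Q$, with
$$s|\nabla\log\lambda|+s^2\|\nabla^2\log\lambda\|\le B .$$
Put $L=s\sqrt{\lambda(z_Q)}$. If $L\ge L_0(B)$, there is an arrangement of discs contained in $Q$ with the following properties, where $v_i=\lambda(x_i)a_i$ and $c=c(B)$.

(a) The number of discs lies between $\int_Q\lambda+L$ and $\int_Q\lambda+cL$.

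(b) $\frac12\le v_i\le2$ and $\sum_i(v_i-1)^2\le cL$.

(c) For every $\varphi\in C^1(Q)$,
$$\Big|\sum_ia_i\varphi(x_i)-\int_Q\varphi\Big|\le\frac{cs^2}L\big(\sup|\varphi|+s\sup|\nabla\varphi|\big).$$

*Proof.* By scaling, assume that $2Q=[-1,1]^2\subset\mathbb C$. Let $\Lambda$ be the hexagonal lattice with minimal distance $1$. Write
$$F_0=\big(\tfrac{\sqrt3}2\lambda\big)^{1/2}=Le^{\xi},$$
so that $\xi$ is bounded in $C^2$. We construct a holomorphic map $w$ into $\mathbb C/\Lambda$, with $O(L)$ singular points and with $|w'|$ close to $F_0$. Its zeros will be the centres.

*Step 1: the grains.* Subdivide $2Q$ dyadically up to level $J$, where $L^{1/4}\le2^J<2L^{1/4}$. For a dyadic square $P$ with centre $z_P$, let $h_P$ be a complex affine function whose real part is the first-order Taylor polynomial of $\xi$ at $z_P$. This determines $h_P$ up to an imaginary constant. Choose that constant freely at level $0$, and then inductively so that
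$$\operatorname{Im}h_P(z_P)=\operatorname{Im}h_{P^*}(z_P),$$
where $P^*$ is the parent of $P$.

If $P$ has level $j$, then $h_P-h_{P^*}$ is $O(4^{-j})$ at $z_P$ and has derivative $O(2^{-j})$. Hence
$$|h_P-h_{P^*}|\le c4^{-j}\quad\text{on }5P. \tag{12}$$
For $P$ of level $J$, let $w_P$ be a primitive of $Le^{h_P}$. On $P$ we have
$$\big||w_P'|-F_0\big|\le cL^{1/2},\qquad|w_P''|\le cL. \tag{13}$$

Say that an interior grid line has level $j$ if it first appears in the $j$th subdivision. There are $2^j$ such lines. Suppose that two squares $P_\pm$ of level $J$ share a side on one of them. They have the same ancestor of level $j-1$, so summing (12) gives
$$|w_{P_+}'-w_{P_-}'|\le cL4^{-j}\quad\text{on }5P_+\cap5P_-. \tag{14}$$

*Step 2: joining the grains.* Cut each line of level $j$ into segments of length $d_j$, the power of two with $4^j/L\le d_j<2\cdot4^j/L$. For large $L$, each segment lies on a single side of a square of level $J$. Let $Z$ be the set of all endpoints. Then
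$$\#Z\le c\sum_j2^j/d_j\le cL .$$

Orient each segment $I$, and let $P_+$ and $P_-$ be the squares on its left and right. Let $b_I\in\Lambda$ be a nearest lattice point to the value of $w_{P_+}-w_{P_-}$ at the midpoint of $I$. By (14), the entire function $G_I=w_{P_+}-w_{P_-}-b_I$ is bounded by $c$ within distance $d_j$ of $I$. Define
$$\Phi_I(z)=\frac1{2\pi\mathrm i}\int_I\frac{G_I(t)}{t-z}\,dt,\qquad w=w_P-\sum_I\Phi_I\quad\text{inside each } P\text{ of level }J.$$

The function $\Phi_I$ continues analytically across the interior of $I$ from either side. By the Plemelj formula, the two continuations differ by $G_I$. The two continuations of $w$ therefore differ by the constant $b_I\in\Lambda$. Thus $w$ defines a holomorphic map from $(-1,1)^2\setminus Z$ to $\mathbb C/\Lambda$, and $F=w'$ is single-valued there.

*Step 3: estimates.* Let $\delta_I$ be the distance from $z$ to the endpoints of $I$. For $l=1,2$,
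$$|\Phi_I^{(l)}(z)|\le\frac{c\,d_j}{\delta_I^{\,l}\,(d_j+\delta_I)} .$$
If $\delta_I\ge d_j$, this follows by differentiating the integral. Otherwise, first replace the part of $I$ inside $B(z,\delta_I/2)$ by the circular arc on the far side of $I$ from $z$. The integral of $|t-z|^{-l-1}$ along the new path is $O(\delta_I^{-l})$.

Summing over the segments of one line $\Gamma$ gives at most $c\delta_\Gamma^{-l}$, where $\delta_\Gamma=\operatorname{dist}(z,Z\cap\Gamma)$. Let $\delta=\operatorname{dist}(z,Z)$. Consecutive parallel lines are $2^{1-J}$ apart, so
$$\sum_\Gamma\delta_\Gamma^{-1}\le c(\delta^{-1}+J2^J),\qquad\sum_\Gamma\delta_\Gamma^{-2}\le c(\delta^{-2}+4^J).$$
Put $\epsilon(z)=(L\delta)^{-2}+L^{-1}$. With (13), these bounds give
$$\big(|F|/F_0-1\big)^2\le c\epsilon,\qquad|F'|\le cL^2\epsilon. \tag{15}$$
By continuity, (15) also holds on the grid lines, away from $Z$.

On a line $\Gamma$ of level $j$, each endpoint is the nearest one throughout a strip of width at most $d_j$. The integral of $\delta_\Gamma^{-2}$ over the part of that strip where $\delta_\Gamma\ge1/L$ is at most $c(1+\log(Ld_j))\le c'j$. Therefore
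$$L^2\int_{\delta\ge1/L}\epsilon\ \le\ cL+c\sum_{j=1}^J\frac{2^j}{d_j}\,j\ \le\ cL\Big(1+\sum_{j\ge1}j2^{-j}\Big)\ \le\ c'L. \tag{16}$$

*Step 4: the discs.* Let $\Omega_M$ be the set of points of $2Q$ at distance more than $M/L$ from $Z$ and from the boundary. Take $M$ to be a large constant, and then take $L$ large. By (15), for each $x\in\Omega_{2M}$ the ratio $|F(x)|/F_0(x)$ is within $0.01$ of $1$, the disc $U_x=B(x,3/|F(x)|)$ lies in $\Omega_M$, and
$$|F/F(x)-1|\le\epsilon_x:=c\,\epsilon(x)\le0.01\quad\text{on }U_x.$$
Any lift of $w$ to $\mathbb C$ on $U_x$ therefore multiplies distances by factors between $(1-\epsilon_x)|F(x)|$ and $(1+\epsilon_x)|F(x)|$. By Rouché's theorem, its image contains the disc of radius $2$ about $w(x)$.

Let $X$ be the set of $x\in\Omega_{2M}$ with $w(x)=0$ in $\mathbb C/\Lambda$, and put
$$r_x=\frac1{(1+\epsilon_x)|F(x)|},\qquad a_x=\tfrac{\sqrt3}2r_x^2 .$$
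If $0<|z-x|<r_x$, the lift vanishing at $x$ satisfies $0<|w(z)|<1$, so $z\notin X$. Hence the discs $B(x,r_x)$ form an arrangement.

Let $H_x\subset U_x$ be the preimage under this lift of the Voronoi hexagon of $\Lambda$ at $0$. Then $H_x\subset B(x,r_x)$ and $|H_x|=a_x(1+O(\epsilon_x))$.

The sets $H_x$ have disjoint interiors. Indeed, if the interiors of $H_x$ and $H_y$ meet and $|F(y)|\ge|F(x)|$, then $H_y\subset U_x$. The two lifts agree at a common interior point, hence on $H_y$, and injectivity gives $x=y$.

The sets $H_x$ also cover $\Omega_{3M}$. Given $z\in\Omega_{3M}$, choose the lift on $U_z$ that sends $z$ into the hexagon. It has a zero $x$ within $0.6/|F(z)|$ of $z$, and $z\in H_x$. Since $\#Z\le cL$, the uncovered area is $O(1/L)$.

The function $\epsilon$ varies by a bounded factor on each $H_x$. So (15) and (16) give
$$\sum_{x\in X}\epsilon_x\le cL,\qquad\sum_{x\in X}\big(\lambda(x)a_x-1\big)^2\le cL, \tag{17}$$
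and each $\lambda(x)a_x$ lies in $[0.9,1.1]$.

*Step 5: the number of discs.* For $t\in[\frac12,\frac32]$, let $X_t$ consist of the centres whose discs lie in $tQ$. The corresponding sets $H_x$ lie in $tQ$ and cover it up to area $O(1/L)$. By (17), property (c) holds for $X_t$ and $tQ$. Taking $\varphi=\lambda$ and using the Cauchy–Schwarz inequality, we get
$$\#X_t=\int_{tQ}\lambda+O(L^{3/2}).$$

The left side is non-decreasing in $t$. Its jumps are $O(L)$, since only that many discs can touch the boundary of $tQ$. The integral has derivative comparable to $L^2$. Hence (a) holds for $X_t$ at some $t=1+O(L^{-1/2})$.

Dilate this arrangement by $1/t$. Property (c) is preserved by a change of variables. Each of the $O(L^2)$ numbers $v_i$ changes by $O(L^{-1/2})$, so (b) follows from (17). ∎

### 5.2 Filling the plane

Let $C$ have eigenvalues $\sigma^2$ and $\sigma^{-2}$, where $\sigma\ge1$. From now on constants depend only on $q$ and $k$, and $n$ is large in terms of $\sigma$. In the Student, Gaussian and Pearson cases respectively, define $s(x)$ by
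$$\sigma s(x)=1+|x|_C,\qquad\sigma s(x)=\frac1{1+|x|_C},\qquad\sigma s(x)=\big(\sqrt{2\gamma+4}-|x|_C\big)_+ .$$
The function $s$ is 1-Lipschitz, and $s|\nabla\log f|+s^2\|\nabla^2\log f\|\le c$ where $f>0$.

Tile $\{f>0\}$ by the maximal dyadic squares $Q$ whose side is at most $\frac1{10}\inf_Qs$. The side of $Q$ is comparable to $s(x)$ throughout $2Q$, so Lemma 8 applies to $\lambda=nf$ with a fixed $B$. Fill the finitely many squares with $L_Q\ge L_0$, and leave the others empty. The result is an arrangement, because each disc lies in its own square.

On $[\frac12,2]$ we have $\psi(v)\ge v-c(v-1)^2$. By (1) and parts (b) and (c) of Lemma 8, a filled square satisfies
$$\sum_{x_i\in Q}\big[\ell(na_i)-\phi(x_i)\big]\ge n\sum_{x_i\in Q}a_if^q(x_i)-cg_QL_Q\ge n\int_Qf^q-c'g_QL_Q .$$
An empty square has $n\int_Qf^q\le cg_QL_Q^2$. Therefore
$$D\le c\int_{f>0}f^{q-1}\min\Big(\frac{\sqrt{nf}}s,\,nf\Big).$$
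In the Gaussian and Pearson cases this is at most $c\sigma\sqrt n$. In the Student case it is at most
$$c\int_1^\infty\min\big(\sigma\sqrt n\,t^{1-\nu/2},\ nt^{1-\nu}\big)\,dt .$$
Splitting this integral at $t=n^{1/\nu}$, we find in all cases that $D\le c\sigma\beta_n$, where
$$\beta_n=\begin{cases}\sqrt n,&q>2/3,\\\sqrt n\log n,&\nu=4,\\n^{2/\nu},&2<\nu<4.\end{cases}$$

Next we count the discs. The series $\sum_QL_Q/\sqrt n$ does not depend on $n$, and its sum is at most $c\int\sqrt f/s\le c'\sigma$. Each fixed square is eventually filled, so the empty squares have total $nf$-mass $o(\sqrt n)$. By Lemma 8(a), the number of discs lies between $n$ and $n+c\sigma\sqrt n$.

Repeat each centre $k$ times. Then delete $O(\sigma\sqrt n)$ points from $\{|x|_C\le1\}$, so that exactly $N$ remain. Each deleted point had $\ell(na_i)-\phi(x_i)\le c$, and each remaining point has $\rho_i\ge r_i$. Hence this sample satisfies
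$$N\Delta\le c\sigma\beta_n. \tag{18}$$

On each fixed square, Lemma 8(b) and (c) show that the empirical moments of order at most two converge to those of $f$. Every square holds at most $cn\int_Qf$ points, and $1+|x|_C$ varies on it by a bounded factor. Dominated convergence therefore gives $S\to C$. With $\sigma=1$, (18) proves all the upper bounds in Theorem 1 except the negative one.

### 5.3 Heavy tails and large condition numbers

Let $2<\nu<4$. The condition $L_Q\ge L_0$ shows that every point of the sample just constructed has $|x_i|_C\le cn^{1/\nu}$, and so $|x_i|\le c\sigma n^{1/\nu}$.

Replace one point of $\{|x|_C\le1\}$ by a point $y$ on the major axis of $C$ with
$$|y|_C=\theta(\sigma^2n)^{1/\nu},\qquad|y|=\sigma|y|_C .$$
If $\sigma$ is large in terms of $\theta$, then $y$ lies outside all the discs, and is at distance at least $|y|/2$ from every other point. Since $1-q=2/(\nu+2)$, its term in (4) satisfies
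$$\ell(u)-\phi(y)\ge\big(c\,\theta^{4/(\nu+2)}-c_1\theta^2\big)(\sigma^2n)^{2/\nu}-c'.$$
Fix $\theta$ so small that the bracket is positive. The other terms are bounded as in (18), so
$$N\Delta\le\big(c\sigma-c'\sigma^{4/\nu}\big)n^{2/\nu}.$$
Because $\nu<4$, the coefficient is negative for a sufficiently large fixed $\sigma$. We still have $S\to C$, since $|y|^2/N\to0$. Any $\chi_1>\max(\sigma^4,\chi_0)$ now gives the last assertion, and the proof of Theorem 1 is complete. ∎
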